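# Continuous and measurable data in continuous-time linear fractional programming problems with positive right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu extended a strong duality theorem for continuous-time linear fractional programs with nonnegative constant matrices from continuous to bounded measurable data. We determine for which constant matrices, of arbitrary sign, such an extension is valid. The right-hand side is assumed to be bounded below by a positive constant, and strong duality means equality of the optimal values. Strong duality for all bounded measurable data is equivalent to an algebraic condition that does not involve the time horizon. Strong duality for all continuous data holds below a critical horizon and fails above it. We characterize when this horizon is positive, and show that it can be the first positive zero of any exponential polynomial that is positive at the origin. If the coefficients in the denominator are also bounded below by a positive constant, the horizon plays no role, and we obtain exact criteria for both classes of data.

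**MSC:** 90C32; 90C46; 46N10

**Keywords:** continuous-time linear fractional programming; strong duality; measurable data; critical horizon; Continuous Skolem Problem

## 1 Introduction

Continuous-time linear programming goes back to the bottleneck problem of Bellman [1]. Tyndall [2] and Levinson [3] proved duality theorems under sign restrictions on the matrices. Grinold [4, 5] replaced these restrictions by sufficient algebraic conditions on the associated homogeneous inequalities. Another approach is to enlarge the spaces. Pullan [6] admitted measures as dual variables for separated problems, and Shindin and Weiss [7, 8] admitted them in both problems, for constant matrices and affine data. Exact conditions for duality over a whole class of data are known in semi-infinite programming [9] and in finite-dimensional conic programming [10]. We know of no corresponding classification for the problems considered here.

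Continuous-time fractional problems were studied by Zalmai [11]. For linear fractional problems with nonnegative constant matrices, Wen and Wu [12] proved strong duality for continuous data. Wu [13] then treated bounded measurable data, which he called the *extended form*. He approximated the data by Lusin's theorem and passed to the limit, under an additional inequality on the objective.

This suggests a question. If a pair of matrices has no duality gap for continuous data, must it have none for bounded measurable data? The answer is negative already for $2\times2$ matrices. We classify the matrices for both kinds of data, assuming that the right-hand side is bounded below by a positive constant.

- For continuous data there is a critical horizon $T^*\in[0,\infty]$. Strong duality holds for all such data on $[0,T]$ if $T<T^*$, and fails for some if $T>T^*$. An algebraic condition determines whether $T^*>0$ (Theorem 4.1).
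- There is no semialgebraic description of $T^*$. One pair of integer matrices has $T^*=\pi/2$. Deciding strong duality for all continuous data is at least as hard as the Continuous Skolem Problem [14, 15] on $[0,T]$ (Section 5).
- For bounded measurable data there is a necessary and sufficient algebraic condition. It is independent of $T$ and is decidable for matrices with algebraic entries. Data with a single jump detect every failure (Theorem 6.1).
- If the coefficients in the denominator are bounded below by a positive constant, both classes have weaker exact criteria, and neither involves $T$ (Theorems 4.2 and 6.1).

We do not assert that optimal solutions exist. The positivity of the right-hand side cannot be dropped from these results (Example 6.2), and we leave open the classification for right-hand sides that are merely nonnegative.

Section 2 introduces the problems and the algebraic conditions. Section 3 studies a parametric family of finite-dimensional systems. Sections 4 and 5 treat continuous data and the critical horizon, and Section 6 treats the extended form.

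## 2 Continuous-time linear fractional programming problems

Let $B$ and $K$ be arbitrary real $p\times q$ matrices and let $T>0$. We write $|\cdot|$ for the $\ell^1$ norm of a vector, $\mathbf 1$ for a vector of ones, $\chi_S$ for an indicator function, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$ on $[0,T]$. Inequalities between functions hold componentwise and almost everywhere. The letter $C$ denotes constants that may change from line to line. Put
$$(Jx)(t)=\int_0^t x(s)\,ds,\qquad (J^*z)(t)=\int_t^T z(s)\,ds,$$
and let $A=B-KJ$, with adjoint $A^*=B^\top-K^\top J^*$. The primal and dual problems of [13] are
$$\text{(CLFP)}\qquad V_P=\sup\left\{\frac{f_0+\langle f,x\rangle}{h_0+\langle h,x\rangle}:\ Ax\le g,\ x\in L^2_+\right\},$$
$$\text{(DCLFP)}\qquad V_D=\inf\left\{\beta:\ A^*z+\beta h\ge f,\ \langle g,z\rangle\le\beta h_0-f_0,\ z\in L^2_+\right\},$$
where $\inf\emptyset=+\infty$.

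The data are **admissible** if $f_0\ge0$, $h_0>0$, the functions $f,g,h$ are bounded and measurable, $h\ge0$, and $g\ge\sigma\mathbf 1$ for some $\sigma>0$. They are **coercive** if, in addition, $h\ge\sigma\mathbf 1$ for some $\sigma>0$.

Feasible solutions satisfy $\langle f-\beta h,x\rangle\le\langle z,Ax\rangle\le\beta h_0-f_0$, so $V_P\le V_D$. **Strong duality** means $V_P=V_D$, with the value $+\infty$ allowed.

We also use the linear problems
$$P(g)=\{x\in L^2_+:Ax\le g\},\qquad v(c,g)=\sup_{x\in P(g)}\langle c,x\rangle,$$
$$d(c,g)=\inf\{\langle g,z\rangle:z\in L^2_+,\ A^*z\ge c\}.$$
In all counterexamples we take $f_0=0$ and $h_0=1$. If also $h=0$, then $V_P=v(f,g)$ and $V_D=d(f,g)$. The following reduction is that of Dinkelbach [16].

**Lemma 2.1** *Suppose that $V_P<\infty$, and put $c=f-V_Ph$. Strong duality holds if $d(c,g)\le v(c,g)$. For coercive data, it suffices that $d(c-\epsilon\mathbf 1,g)\le v(c,g)$ for every $\epsilon>0$.*

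*Proof* In either case, $d(c-\epsilon h,g)\le v(c,g)\le V_Ph_0-f_0$ for every $\epsilon>0$. Hence $\beta=V_P+\epsilon$ is part of a feasible solution of (DCLFP). □

Define the polyhedral cones
$$W=\{w\ge0:B^\top w\ge0\},\qquad R_\lambda=\{r\ge0:(B-\lambda K)r\le0\}.$$
Fix nonzero generators $w_1,\dots,w_m$ of $W$. By Farkas' lemma, the system $Bx\le b$, $x\ge0$ is solvable if and only if $w_k^\top b\ge0$ for all $k$.

For $x\in P(g)$ and $w\in W$, we have
$$w^\top(g+KJx)\ge w^\top Bx\ge0.\tag{1}$$
Therefore, if $g$ is continuous on a nondegenerate closed interval containing $t_0$, then
$$v\big(-K^\top w\,\chi_{[0,t_0]},\,g\big)\le w^\top g(t_0).\tag{2}$$

The phrase "for small $\lambda$" means "for all $\lambda$ in some interval $(0,\lambda_0)$". Let
$$E_0=\{c\in\mathbb R^q:\ B^\top z\ge c\text{ for some }z\ge0\},$$
$$E=\{c\in\mathbb R^q:\ (B-\lambda K)^\top z\ge c\text{ has uniformly bounded solutions }z\ge0\text{ for small }\lambda\}.$$
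These are convex cones with $E\subseteq E_0$, and each is preserved by decreasing the components of $c$. By Farkas' lemma, $c\in E_0$ if and only if $c^\top r\le0$ for all $r\in R_0$.

For $F=E$ or $F=E_0$, consider the following conditions.

- **C($F$):** $-K^\top w\in F$ for every $w\in W$.
- **M($F$):** for every $w\in W$ there is $w'\in W$ such that $w'\le w$, $K^\top w'\le K^\top w$, and both $K^\top w'$ and $-K^\top w'$ belong to $F$.

It suffices to check them on the generators, and M($F$) implies C($F$). The table shows when strong duality holds for all data in each class.

| | Admissible data | Coercive data |
|---|---|---|
| Continuous | for $T<T^*$, not for $T>T^*$; here $T^*>0$ iff C($E$) | iff C($E_0$) |
| Bounded measurable | iff M($E$) | iff M($E_0$) |

**Example 2.1** Let
$$B=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad K=\begin{pmatrix}0&0\\-1&1\end{pmatrix},$$
so that the constraints are $x_1\le g_1$ and $J(x_1-x_2)\le g_2$. We shall see after Theorem 4.1 that strong duality holds for all continuous admissible data on every horizon.

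Now take $T=2$ and $h=0$. Let $f=(1,-1)$ and $g=(1,1)$ on $[0,1)$, and let $f=0$ and $g=(1,\frac12)$ on $[1,2]$. Then $V_P=\frac12$. The dual constraints force $z_2=0$ on $[1,2]$ and $z_1+J^*z_2\ge1$ on $[0,1]$, which gives $V_D=1$.

Replace the jumps by linear interpolation on $[1,1+\epsilon]$. This is an approximation of the kind used in [13]. The objective becomes the mean of $J(x_1-x_2)$ over $[1,1+\epsilon]$, and its maximum is $\frac34$ for every $\epsilon\in(0,1)$. Thus the approximating values converge to neither $V_P$ nor $V_D$.

## 3 Parametric formulation by the matrix pencil

This section relates $A$ to the pencil $B-\lambda K$. Such pencils appear in Perold's study of extreme points [17]. We use the error bound of Hoffman [18]: for a fixed matrix $M$, the distance from $x$ to a nonempty polyhedron $\{x':Mx'\le b\}$ is at most $C|(Mx-b)_+|$, where $C$ depends only on $M$. In particular, the Euclidean projection onto this polyhedron is continuous in $(x,b)$ wherever the polyhedron is nonempty.

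The first lemma is a basic fact of asymptotic linear programming (Jeroslow [19]).

**Lemma 3.1** *Suppose that a linear program in nonnegative variables has coefficients that are polynomial in $\lambda$, and has an optimal solution for small $\lambda$. Then some rational function of $\lambda$ is an optimal solution for small $\lambda$.*

*Proof* An optimum is attained at a vertex, and Cramer's rule gives finitely many rational candidates. Their feasibility and the order of their objective values are determined by signs of rational functions. These signs are constant for small $\lambda$. □

For $c\in E$, minimizing $|z|$ gives rational functions $z(\lambda)$ and $y(\lambda)$ that have no pole at $0$, are nonnegative for small $\lambda$, and satisfy
$$(B-\lambda K)^\top z(\lambda)-y(\lambda)=c.\tag{3}$$

Let $a(\lambda)=\sum a_n\lambda^n$ be rational with no pole at $0$. Since $\|J^n\|\le T^n/n!$, the series $a(J)=\sum a_nJ^n$ defines a bounded operator on $L^2$. The map $a\mapsto a(J)$ respects sums and products, and $a(J)1=\sum a_nt^n/n!$.

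**Lemma 3.2** *If such a function $a$ is nonnegative for small $\lambda$, then $a(\lambda)/(1-N\lambda)$ has nonnegative Taylor coefficients for all large $N$.*

*Proof* The $n$th coefficient is $N^n\sum_{j\le n}a_jN^{-j}$. If $a\ne0$, its first nonzero coefficient $a_l$ is positive, whereas $\sum_{j>l}|a_j|N^{-j}=O(N^{-l-1})$. □

**Lemma 3.3** *There is a constant $C$ such that, whenever $z\ge0$ and $B^\top z\ge c$, we can write*
$$z=b+\sum_kt_kw_k,\qquad b\ge0,\quad t_k\ge0,\quad B^\top b\ge c,\quad |b|\le C|c|.$$
*The choice of $b$ and $t_k$ can be made continuous in $(z,c)$.*

*Proof* The polyhedron $\{z\ge0:B^\top z\ge c\}$ is the sum of $W$ and the convex hull of its vertices. Each vertex is obtained from $c$ by one of finitely many linear maps. This gives the decomposition. For continuity, select the one of least Euclidean norm. □

**Lemma 3.4** *Let $c\in\mathbb R^q$. If $A^*z\ge c$ has a solution $z\in L^2_+$ on some horizon, then $c\in E$.*

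*Proof* Put $\hat z(\lambda)=\int_0^Te^{-(T-t)/\lambda}z(t)\,dt$, which tends to $0$ as $\lambda\to0+$. Integrating the constraint against the same exponential gives
$$(B-\lambda K)^\top\hat z(\lambda)\ge\lambda c-Ce^{-T/\lambda}\mathbf 1.$$
Fix $\epsilon>0$, and minimize $\theta\ge0$ over $\theta$ and $u\ge0$ subject to
$$|u|\le\epsilon,\qquad (B-\lambda K)^\top u+\theta\mathbf 1\ge\lambda c.$$
For small $\lambda$, the minimum is $O(e^{-T/\lambda})$ and is rational by Lemma 3.1. Hence it is zero.

It follows that $\min\{|u|:u\ge0,\ (B-\lambda K)^\top u\ge\lambda c\}$ exists for small $\lambda$ and tends to $0$. Being rational, it is $O(\lambda)$. Dividing the minimizer by $\lambda$ shows that $c\in E$. □

**Lemma 3.5** *Assume C($E$). If $c^\top r\le0$ on $R_\lambda$ for small $\lambda$, then $c\in E$.*

*Proof* By Farkas' lemma, the system $(B-\lambda K)^\top z\ge c$, $z\ge0$ is solvable for small $\lambda$. Choose a solution with $|z|$ minimal. Lemma 3.3 gives $z=b+\sum t_kw_k$ with
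$$B^\top b\ge c+\lambda K^\top z,\qquad |b|\le C(|c|+\lambda|z|).$$
Let $z_k(\lambda)\ge0$ be bounded solutions of $(B-\lambda K)^\top z_k\ge-K^\top w_k$, and put $z'=b+\lambda\sum t_kz_k(\lambda)$. Then
$$(B-\lambda K)^\top z'\ge c+\lambda K^\top\Big(z-b-\sum_k t_kw_k\Big)=c.$$
Since $t_k|w_k|\le|z|$, minimality gives $|z|\le|z'|\le C(|c|+\lambda|z|)$. Thus $z$ is bounded for small $\lambda$. □

**Lemma 3.6** *Let $u\in L^2$ and $x\in P(u)$. With constants independent of $u$ and $x$, the following hold.*

(i) *If $c,-c\in E$, then $\|c^\top x\|_2\le C\|u\|_2$.*

(ii) *If $c,-c\in E_0$, then $\|c^\top x\|_2\le C(\|u\|_2+\|x\|_1)$.*

*Proof* For (i), take (3) for $\pm c$ and divide by $1-N\lambda$. For large $N$, the resulting functions $z^\pm$ and $y^\pm$ have nonnegative Taylor coefficients, so they define positive operators. Hence
$$\pm(I-NJ)^{-1}c^\top x=\sum_iz_i^\pm(J)(Ax)_i-\sum_jy_j^\pm(J)x_j\le\sum_iz_i^\pm(J)u_i.$$
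This bounds $(I-NJ)^{-1}c^\top x$ in $L^2$, and we apply $I-NJ$.

For (ii), choose $z^\pm\ge0$ with $B^\top z^\pm\ge\pm c$. Then $\pm c^\top x\le(z^\pm)^\top(u+KJx)$. □

## 4 Strong duality theorem for continuous data

For continuous admissible data, a Lagrange multiplier exists as a measure whenever the value is finite. The issue is whether its impulses can be replaced by functions. We say that **H($T$)** holds if, for every $w\in W$ and $\epsilon>0$, there is $z\in L^2_+$ such that
$$A^*z\ge-K^\top w\tag{4}$$
and
$$\int_0^Tz\,dt\le w+\epsilon\mathbf 1,\qquad\int_0^T(T-t)|z|\,dt\le\epsilon.\tag{5}$$
Again it suffices to consider the generators.

We often use *reversed time*, that is, the substitution $t\mapsto T-t$. It turns $A^*$ into $\tilde A=B^\top-K^\top J$ and the weight in (5) into $t$. Restriction in reversed time shows that H($T$) implies H($T'$) for $0<T'<T$. Define
$$T^*=\sup\big(\{0\}\cup\{T>0:\text{H}(T)\text{ holds}\}\big).$$

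**Proposition 4.1** *Let $\theta\in\{0,1\}$. Suppose that, for every generator $w$ and every $\epsilon>0$, some $z\in L^2_+$ satisfies (5) and $A^*z\ge-K^\top w-\theta\epsilon\mathbf 1$. If $c$ and $g$ are continuous and all components of $g$ are positive, then*
$$d(c-\theta\epsilon'\mathbf 1,g)\le v(c,g)\quad\text{for every }\epsilon'>0.$$

*Proof* We may assume that $v=v(c,g)$ is finite. Restrict the primal problem to continuous $x\ge0$. The constraint $Ax\le g$ then takes values in a space of continuous functions, and $x=0$ is strictly feasible. The Lagrange multiplier theorem under Slater's condition [20, Section 8.3] gives a finite nonnegative vector measure $\zeta$ such that
$$\langle c,x\rangle+\int(g-Ax)^\top d\zeta\le v\quad\text{for all continuous }x\ge0.$$
Taking $x=0$, and then using homogeneity in $x$, we obtain
$$\int g^\top d\zeta\le v,\qquad B^\top\zeta\ge\tilde c(t)\,dt,\qquad\text{where }\tilde c(t)=c(t)+K^\top\zeta([t,T]).$$

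Apply Lemma 3.3 to the absolutely continuous part of $\zeta$, with right-hand side $\tilde c(t)$. Apply it also to the density of the singular part with respect to its total variation, with right-hand side $0$. This yields
$$\zeta=b(t)\,dt+\sum_kw_k\mu_k,$$
where $b\ge0$ is bounded, $B^\top b\ge\tilde c$, and the $\mu_k$ are finite nonnegative measures.

Let $z_k$ be the function supplied by the hypothesis for $w_k$ and $\epsilon$. Put $z_{k,s}(t)=z_k(t+T-s)$ for $t\le s$, and $z_{k,s}(t)=0$ for $t>s$. Then
$$A^*z_{k,s}\ge-(K^\top w_k+\theta\epsilon\mathbf 1)\chi_{[0,s]}.$$
By Minkowski's inequality, $z=b+\sum_k\int z_{k,s}\,d\mu_k(s)$ belongs to $L^2_+$. It satisfies
$$A^*z\ge\tilde c-K^\top J^*b-\sum_kK^\top w_k\,\mu_k([t,T])-C\theta\epsilon\mathbf 1=c-C\theta\epsilon\mathbf 1,$$
where $C$ is independent of $\epsilon$.

Given $\eta>0$, uniform continuity provides $L$ such that $g(t)\le g(s)+(\eta+L|s-t|)\mathbf 1$ for all $s,t$. By (5),
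$$\langle g,z_{k,s}\rangle\le(g(s)+\eta\mathbf 1)^\top(w_k+\epsilon\mathbf 1)+L\epsilon.$$
Thus $\limsup_{\epsilon\to0}\langle g,z\rangle\le\int g^\top d\zeta+C\eta\le v+C\eta$. Since $\eta$ is arbitrary, the assertion follows. □

**Theorem 4.1** (Critical horizon) *For each $T>0$, the following statements are equivalent.*

(i) *Strong duality holds for all continuous admissible data on $[0,T]$.*

(ii) *Strong duality holds for all admissible data on $[0,T]$ with $f$ constant, $g$ affine and $h=0$.*

(iii) *Condition H($T$) holds.*

*In particular, these statements hold for $T<T^*$ and fail for $T>T^*$. Moreover, $T^*>0$ if and only if C($E$) holds.*

*Proof* Statement (iii) implies (i) by Proposition 4.1 with $\theta=0$ and Lemma 2.1. Clearly (i) implies (ii).

Suppose that H($T$) fails at $w$. Consider the convex set
$$S=\left\{\Big(\int_0^Tz\,dt,\ \int_0^T(T-t)|z|\,dt\Big):z\in L^2_+\text{ satisfies (4)}\right\}+\mathbb R^{p+1}_+.$$
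Its closure omits $(w,0)$. By separation, there is $(a,b)\ge0$ whose inner product with the points of $S$ has infimum greater than $a^\top w$. Since $S\subseteq\mathbb R^{p+1}_+$, we may increase $(a,b)$ slightly so that all its components are positive. For $g(t)=a+b(T-t)\mathbf 1$, inequality (2) gives
$$v(-K^\top w,g)\le a^\top w<d(-K^\top w,g).$$
Thus (ii) fails.

If $T^*>0$, then C($E$) follows from (4) and Lemma 3.4.

Conversely, assume C($E$), fix a generator $w$, and work in reversed time. Take (3) with $c=-K^\top w$, and put $Z=z(J)1$ and $Y=y(J)1$. Then $\tilde AZ=Y-K^\top w$. If $T$ is sufficiently small, every nonzero component of $Z$ and $Y$ is a nonnegative integer power of $t$ times a positive continuous function on $[0,T]$. One such $T$ serves for all generators.

Fix $\epsilon\in(0,1)$, and let
$$\phi=(1-\epsilon)\delta^{-1}\chi_{[0,\delta]}.\tag{6}$$
Write $(\phi*Z)(t)=\int_0^t\phi(s)Z(t-s)\,ds$. The form of the components and uniform continuity imply $\phi*Z\le Z$ and $\phi*Y\le Y$ when $\delta$ is small. Therefore $\bar z=w\phi+Z-\phi*Z$ is nonnegative. Since $\tilde A$ commutes with convolution,
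$$\tilde A\bar z+K^\top w=B^\top w\,\phi+Y-\phi*Y\ge0.$$
As $\delta\to0$, we have
$$\int\bar z\to(1-\epsilon)w+\epsilon\int Z,\qquad\int t|\bar z|\to\epsilon\int t|Z|.$$
Since $\epsilon$ is arbitrary, H($T$) holds. □

The matrices of Example 2.1 have $W=\mathbb R^2_+$. For $w=(1,0)$, take $z=0$. For $w=(0,1)$, take $z=(1-J\phi,\phi)$ in reversed time, with $\phi=\delta^{-1}\chi_{[0,\delta]}$ and $\delta$ small. These choices verify H($T$) for every $T$, so $T^*=\infty$.

**Theorem 4.2** (Coercive continuous data) *For each $T>0$, strong duality holds for all continuous coercive data if and only if C($E_0$) holds. If this condition fails, there is a gap with constant coercive data.*

*Proof* Assume C($E_0$). For a generator $w$, choose $z_0\ge0$ with $B^\top z_0\ge-K^\top w$. In reversed time, put $\phi=\delta^{-1}\chi_{[0,\delta]}$ and $z=w\phi+z_0(1-J\phi)$. Then
$$\tilde Az+K^\top w=B^\top w\,\phi+(B^\top z_0+K^\top w)(1-J\phi)-K^\top z_0\,J(1-J\phi)\ge-C\delta\mathbf 1,$$
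and (5) holds for small $\delta$. Apply Proposition 4.1 with $\theta=1$ and Lemma 2.1.

If C($E_0$) fails, there are $w\in W$ and $r\in R_0$ such that $f=-K^\top w$ satisfies $f^\top r>0$. Take $g=\mathbf 1$ and $h=\epsilon\mathbf 1$. By (2), $V_P\le|w|$. Multiply the first dual constraint by $r^\top$, use $Br\le0$, and let $t\to T$. This gives $\beta\epsilon|r|\ge f^\top r$. Hence $V_D>V_P$ for small $\epsilon$. □

## 5 Values of the critical horizon

Every real solution of a homogeneous linear differential equation with constant coefficients, that is, every real exponential polynomial, can be written as
$$\psi(t)=a^\top e^{Gt}b,\qquad G\in\mathbb R^{n\times n},\quad a,b\in\mathbb R^n.$$
We associate with $(G,a,b)$ square matrices $B$ and $K$ of order $2n+2$. For $z=(\xi^+,\xi^-,\zeta,\eta)\in\mathbb R^n\times\mathbb R^n\times\mathbb R\times\mathbb R$, write $\xi=\xi^+-\xi^-$ and define
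$$B^\top z=(\xi,\ -\xi,\ -a^\top\xi,\ \eta),\qquad K^\top z=(G\xi+b\zeta,\ -G\xi-b\zeta,\ 0,\ -\zeta).\tag{7}$$

**Theorem 5.1** *Suppose that $\psi(0)>0$, and let $t_1\in(0,\infty]$ be the first positive zero of $\psi$, with $t_1=\infty$ if there is none. For the matrices (7), strong duality holds for all continuous admissible data on $[0,T]$ if and only if $T<t_1$. If $T\ge t_1$, there is a gap with constant admissible data.*

*Proof* We have $W=\{z\ge0:\xi=0\}$. Put $w_*=(0,0,1,0)$. If $w\in W$ has third block $\zeta_0$, then $\zeta_0w_*\le w$ and $K^\top w=\zeta_0K^\top w_*$. It therefore suffices to check H($T$) at $w_*$.

In reversed time, inequality (4) at $w_*$ reads
$$\xi=-b+J(G\xi+b\zeta),\qquad a^\top\xi\le0,\qquad\eta\ge1-J\zeta.$$
The equation has the unique solution
$$\xi(t)=-e^{Gt}b+\int_0^te^{G(t-s)}b\,\zeta(s)\,ds.$$
Thus the middle condition is equivalent to
$$\int_0^t\psi(t-s)\zeta(s)\,ds\le\psi(t)\quad\text{for every }t\in[0,T].\tag{8}$$

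Let $T<t_1$. Take $\zeta=\phi$ from (6), take $\eta=1-J\phi$, and let $\xi^\pm$ be the positive and negative parts of $\xi$. Since $\psi$ is positive and continuous on $[0,T]$, inequality (8) holds for small $\delta$. As $\delta\to0$, we have $\eta\to\epsilon$ and $\xi\to-\epsilon e^{Gt}b$ in $L^1$. Hence H($T$) holds, and Theorem 4.1 applies.

Let $T\ge t_1$. At $t=t_1$, inequality (8) forces $\zeta=0$ almost everywhere on $[0,t_1]$. Every nonnegative solution of (4) at $w_*$ therefore has $\int\eta\ge t_1$. Take
$$f=-K^\top w_*,\qquad g=(\mathbf 1,\mathbf 1,1,2/t_1),\qquad h=0.$$
Then $V_P\le1$ by (2), whereas $V_D\ge2$. □

**Corollary 5.1** *Let $\mathcal D$ be the set of triples $(B,K,T)$ for which strong duality holds for all continuous admissible data.*

(i) *There are $6\times6$ matrices with entries in $\{0,1,-1\}$ such that $(B,K,T)\in\mathcal D$ exactly when $T<\pi/2$.*

(ii) *The set $\mathcal D$ is not semialgebraic for $p=q=6$.*

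(iii) *For algebraic $G,a,b$ and rational $T$, deciding whether $\psi$ has a zero in $[0,T]$ reduces to deciding membership in $\mathcal D$. Deciding whether $\psi$ has a zero in $[0,\infty)$ reduces to deciding whether $T^*=\infty$.*

*Proof* For (i), take $G=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $a=b=(1,0)$, so that $\psi(t)=\cos t$.

For (ii), take $G=\operatorname{diag}(0,1)$, $b=(1,1)$ and $a=(s,-1)$ with $s>1$. The matrices depend affinely on $s$, and the corresponding section of $\mathcal D$ is $\{(s,T):0<T<\log s\}$.

For (iii), the case $\psi(0)=0$ is trivial. Otherwise change the sign of $a$ if necessary and apply Theorem 5.1. □

The two questions about $\psi$ in (iii) are forms of the Continuous Skolem Problem [14]. Chonev, Ouaknine and Worrell [15] proved decidability on bounded intervals subject to Schanuel's conjecture. We know of no unconditional algorithm for either form.

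## 6 Strong duality theorem for the extended form

Call $(x_n)$ **asymptotically feasible** for $g$ if $x_n\in P(g+u_n)$ for some $u_n\ge0$ with $\|u_n\|_2\to0$. The next lemma is a case of Duffin's subvalue theorem [21].

**Lemma 6.1** *Let $g\ge0$. If every asymptotically feasible sequence satisfies $\limsup\langle c,x_n\rangle\le a$, then $d(c,g)\le a$.*

*Proof* For $a'>a$, the point $(g,a')$ lies outside the closure of the convex cone
$$\{(u,s)\in L^2\times\mathbb R:\ s\le\langle c,x\rangle\text{ for some }x\in P(u)\}.$$
Separation gives $z\in L^2_+$ and $\tau\ge0$ with $A^*z\ge\tau c$ and $\langle g,z\rangle<\tau a'$. Since $\langle g,z\rangle\ge0$, we have $\tau>0$. The function $z/\tau$ shows that $d(c,g)<a'$. □

**Lemma 6.2** *Let $g\ge\sigma\mathbf 1$ with $\sigma>0$, and let $(x_n)$ be asymptotically feasible for $g$. Suppose that for each $k$ there is $w_k'\in W$ such that*
$$w_k'\le w_k,\qquad K^\top w_k'\le K^\top w_k,\qquad\sup_n\|w_k'^\top Kx_n\|_2<\infty.$$
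*Then $\limsup\langle c,x_n\rangle\le v(c,g)$ for every $c\in L^2$.*

*Proof* Pass to a subsequence along which the limit superior is a limit and $u_n\to0$ almost everywhere. By the Arzelà–Ascoli theorem, we may also assume that $w_k'^\top KJx_n$ converges uniformly to a function $\omega_k$ for each $k$.

Apply (1) to $g+u_n$ and pass to the limit. This gives $w_k'^\top g+\omega_k\ge0$. Since $g\ge0$ and $Jx_n\ge0$, it follows that
$$w_k^\top(g+KJx_n)\ge w_k'^\top(g+KJx_n)\ge-\|w_k'^\top KJx_n-\omega_k\|_\infty.$$
Fix $\epsilon>0$. By Farkas' lemma, for large $n$ the polyhedron
$$\{x\ge0:\ Bx\le g(t)+\epsilon\mathbf 1+K(Jx_n)(t)\}$$
is nonempty for almost every $t$. Let $\tilde x_n(t)$ be the projection of $x_n(t)$ onto it.

The function $\tilde x_n$ is measurable, and Hoffman's bound gives $|\tilde x_n-x_n|\le C|u_n|$. Thus $\tilde x_n-x_n\to0$ in $L^2$, and $J(\tilde x_n-x_n)\to0$ uniformly. For large $n$,
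$$A\tilde x_n\le g+2\epsilon\mathbf 1\le(1+2\epsilon/\sigma)g.$$
Consequently $\limsup\langle c,x_n\rangle\le(1+2\epsilon/\sigma)v(c,g)$. Let $\epsilon\to0$. □

**Theorem 6.1** (Strong duality for bounded measurable data) *For each $T>0$, the following statements are equivalent.*

(i) *Strong duality holds for all admissible data on $[0,T]$.*

(ii) *Strong duality holds for all admissible step data on $[0,T]$ with at most one jump time.*

(iii) *Condition M($E$) holds.*

*The same equivalences hold with "coercive" in place of "admissible" and M($E_0$) in place of M($E$).*

*Proof* **Sufficiency.** We may assume that $V_P<\infty$. Let $c=f-V_Ph$ and $v=v(c,g)$, so that $0\le v<\infty$. Let $(x_n)$ be asymptotically feasible for $g$.

Under M($E$), Lemma 3.6(i) verifies the hypothesis of Lemma 6.2. Lemmas 6.1 and 2.1 then give strong duality.

Under M($E_0$), fix $\epsilon,\eta>0$, and put
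$$L=(v+\eta)/\epsilon,\qquad\theta_n=\max\{1,\|x_n\|_1/L\}.$$
The sequence $(x_n/\theta_n)$ is asymptotically feasible and bounded in $L^1$. By Lemmas 3.6(ii) and 6.2, for large $n$ we have
$$\langle c,x_n\rangle\le\theta_n(v+\eta)\le v+\eta+\epsilon\|x_n\|_1.$$
Hence $\limsup\langle c-\epsilon\mathbf 1,x_n\rangle\le v$. Lemmas 6.1 and 2.1 give strong duality for coercive data.

**Necessity.** Clearly (i) implies (ii). Assume (ii), and let $F=E$ in the admissible case and $F=E_0$ in the coercive case.

First, C($F$) holds. For $F=E_0$, this follows from Theorem 4.2. For $F=E$, take $f=-K^\top w$, $g=\mathbf 1$ and $h=0$. The primal value is finite by (2), so the dual is feasible, and Lemma 3.4 applies.

Call a generator $w_k$ *neutral* if $K^\top w_k\in F$. Let $W'$ be the cone generated by the neutral generators. Then $\pm K^\top w'\in F$ for all $w'\in W'$.

Suppose that M($F$) fails at $w$. Then $(w,K^\top w)$ lies outside the polyhedral cone
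$$\{(w',K^\top w'):w'\in W'\}+\mathbb R^{p+q}_+.$$
Separation gives $\gamma\in\mathbb R^p_+$ and $X\in\mathbb R^q_+$ such that
$$w^\top(\gamma+KX)<0,\qquad w'^\top(\gamma+KX)\ge0\quad\text{for all }w'\in W'.\tag{9}$$
Choose $\kappa>0$ so small that $\bar g=\gamma+\kappa\mathbf 1$ satisfies $w^\top\bar g<-w^\top KX$.

In each of the two cases below we shall specify a vector $x'\in\mathbb R^q$. Given $x'$, choose $t_0\in(0,T)$ with $(T-t_0)|Kx'|\le\kappa$, and define
$$(f,g,\bar x)=\begin{cases}(-K^\top w,\ \Lambda\mathbf 1,\ X/t_0)&\text{on }[0,t_0),\\(0,\ \bar g,\ x')&\text{on }[t_0,T].\end{cases}$$
Here $\Lambda>0$ is so large that $A\bar x\le g$ on $[0,t_0)$. For any $h\ge0$, inequality (2) gives
$$V_P\le w^\top\bar g<-w^\top KX=\langle f,\bar x\rangle.\tag{10}$$

*Case $F=E_0$.* Condition C($E_0$) says that $w_k^\top Kr\ge0$ for all $k$ and all $r\in R_0$. For each non-neutral generator, some $r\in R_0$ makes this inequality strict. Taking a large multiple of the sum of these vectors and using (9), we obtain $r\in R_0$ with
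$$w_k^\top(\gamma+K(X+r))\ge0\quad\text{for every }k.$$
By Farkas' lemma, choose $x'\ge0$ with $Bx'\le\gamma+K(X+r)$.

For large $n$, put $x_n=\bar x+nr\chi_{[t_0,t_0+1/n]}$. Outside $[t_0,t_0+1/n]$, we have $Ax_n\le g$. On this interval, $Ax_n$ is bounded above independently of $n$, because $Br\le0$. Thus $(x_n)$ is asymptotically feasible, and $\|x_n\|_1$ equals a constant $L$.

With $h=\epsilon\mathbf 1$, every dual feasible $(z,\beta)$ satisfies
$$\langle f,\bar x\rangle-\beta\epsilon L=\langle f-\beta h,x_n\rangle\le\langle z,Ax_n\rangle\le\beta+o(1).$$
Hence $V_D\ge\langle f,\bar x\rangle/(1+\epsilon L)$. For small $\epsilon$, this exceeds $V_P$ by (10), contradicting (ii).

*Case $F=E$.* For $\lambda>0$ and $r\in R_\lambda$, we have
$$\lambda w_k^\top Kr\ge w_k^\top Br\ge0.\tag{11}$$
If $w_k$ is not neutral, Lemma 3.5 shows that
$$\max\{w_k^\top Kr:\ r\in R_\lambda,\ |r|\le1\}$$
is positive for arbitrarily small values of $\lambda$. By Lemma 3.1, it is positive for all small $\lambda$ and has a bounded rational maximizer. Add these maximizers. By (11), their sum $r(\lambda)\in R_\lambda$ satisfies $w_k^\top Kr(\lambda)>0$ for every non-neutral generator and small $\lambda$.

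Put $s(\lambda)=-(B-\lambda K)r(\lambda)$. After division by $1-N\lambda$, we may assume by Lemma 3.2 that $r$ and $s$ have nonnegative Taylor coefficients. Let
$$Q_r=\{j:r_j\not\equiv0\},\qquad Q_s=\{i:s_i\not\equiv0\}.$$
The function $\rho=r(J)1$ satisfies $\rho\ge0$ and $-A\rho=s(J)1\ge0$. For $t>0$, the components of $\rho$ indexed by $Q_r$ are positive, as are those of $-A\rho$ indexed by $Q_s$.

We claim that some $x'\in\mathbb R^q$ satisfies
$$x_j'\ge0\quad(j\notin Q_r),\qquad(Bx')_i\le(\gamma+KX)_i\quad(i\notin Q_s).$$
Otherwise, Farkas' lemma gives $\omega\in W$ such that $\omega$ vanishes on $Q_s$, $B^\top\omega$ vanishes on $Q_r$, and $\omega^\top(\gamma+KX)<0$. Then
$$\lambda\omega^\top Kr(\lambda)=\omega^\top Br(\lambda)+\omega^\top s(\lambda)=0.$$
By (11), only neutral generators can occur in a nonnegative representation of $\omega$. Thus $\omega\in W'$, contrary to (9). This proves the claim.

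With this choice of $x'$, the function $\bar x$ satisfies the constraints $\bar x\ge0$ and $A\bar x\le g$, except possibly those indexed by $Q_r$ and $Q_s$, respectively, on $[t_0,T]$.

Take $h=0$, let $z$ be dual feasible, and put $y=A^*z-f\ge0$. Let $\rho_0(t)=\rho(t-t_0)$ for $t\ge t_0$, and $\rho_0(t)=0$ otherwise. Since $f=0$ on $[t_0,T]$,
$$\langle y,\rho_0\rangle+\langle z,-A\rho_0\rangle=0.$$
Both terms are nonnegative. Therefore, on $[t_0,T]$, we have $y_j=0$ for $j\in Q_r$ and $z_i=0$ for $i\in Q_s$. The multipliers vanish wherever $\bar x$ may be infeasible, so
$$\langle g,z\rangle-\langle f,\bar x\rangle=\langle z,g-A\bar x\rangle+\langle y,\bar x\rangle\ge0.$$
By (10), $V_D\ge\langle f,\bar x\rangle>V_P$, again contradicting (ii). □

**Corollary 6.1** *If strong duality holds for all admissible data on one horizon, then it does so on every horizon. For matrices with real algebraic entries, it is decidable whether this happens.*

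*Proof* Condition M($E$) does not involve $T$. It is a first-order statement over the ordered field of real numbers, so Tarski's decision procedure applies. □

Thus strong duality for all bounded measurable admissible data forces $T^*=\infty$. Example 2.1 shows that the converse is false.

**Remark 6.1** Two familiar hypotheses give the extreme choices of $w'$ in M($E$).

If $K^\top w\ge0$ on $W$, in particular if $K\ge0$, we can take $w'=0$.

If $B^\top w$ has all components positive for some $w\ge0$, then $E=\mathbb R^q$, and we can take $w'=w$. This covers the matrices of [13]. Here Lemma 3.6(i) bounds every asymptotically feasible sequence in $L^2$. The classical weak compactness argument, together with Lemmas 6.1 and 2.1, then gives strong duality even for $g\ge0$, without the additional inequality (61) of [13]. Moreover, $P(0)=\{0\}$, so the case $\alpha^*=0$ considered there never occurs.

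**Example 6.1** Coercivity also weakens the criterion for measurable data. Consider
$$x_1\le g_1,\qquad x_3-Jx_2\le g_2,\qquad J(x_1-x_3)\le g_3.$$
Here $W=\mathbb R^3_+$ and $E_0=\{c:c_2\le0\}$. For the first two unit vectors, take $w'=0$. For the third, $w'=w$ is forced and $K^\top w=(-1,0,1)$. This vector and its negative lie in $E_0$. However, $(B-\lambda K)^\top z\ge(-1,0,1)$ with $z\ge0$ requires both $z_2=0$ and $z_2\ge1$. Hence M($E_0$) holds and M($E$) fails.

**Example 6.2** The positive lower bound on $g$ cannot be omitted. Consider
$$x_1+x_3+x_4\le g_1,\qquad Jx_1-x_4\le g_2,\qquad J(x_3-x_4)\le g_3,$$
$$J(x_4-x_3)\le g_4,\qquad x_3-Jx_2\le g_5.$$
The first row shows that $E\supseteq\{c:c_2\le0\}$. Condition M($E$) holds, with $w'$ obtained from $w$ by replacing its fifth component by $0$.

Take $T=2$, $h=0$, $g=(3,0,0,0,\chi_{[0,1)})$ and $f=(1,-1,0,0)\chi_{[0,1)}$. Every feasible $x$ satisfies $Jx_1\le x_4=x_3\le Jx_2$ on $[1,2]$, so $V_P=0$. On the other hand, the functions
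$$x_1=\chi_{[0,1)},\qquad x_2=n\chi_{[1,1+1/n]},\qquad x_3=x_4=\min\{t,1\}$$
form an asymptotically feasible sequence with objective value $1$. Pairing this sequence with any dual feasible $z$ gives $V_D\ge1$.
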